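\documentclass{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{On the Minimax outcomes of a\\ preference profile and its reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every number of voters and of alternatives, and for strict individual preferences, we determine all the pairs of sets that the Minimax social choice correspondence can select at a profile and at its reversal, together with the possible winning scores. The three theorems of Bubboloni and Gori on the reversal bias are special cases, and their question on the Condorcet loser is answered. We also determine which Minimax rankings can be left unchanged by the reversal, and which pairs of strict Minimax rankings occur when voters are sufficiently many. Recognizing the possible pairs of complete score vectors, written in binary, is shown to be NP-hard.
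\end{abstract}

\noindent \textbf{Keywords:} reversal bias; Minimax social choice correspondence; Condorcet loser; weighted cycles.

\vspace{2mm}
\noindent \textbf{JEL classification:} D71.

\noindent \textbf{MSC classification:} 91B14, 05C20.

\section{Introduction}

Suppose that each of $h\ge2$ individuals strictly ranks a set $N$ of $n\ge2$ alternatives. The Minimax score of an alternative is the number of individuals who support it in its worst pairwise contest. The Minimax social choice correspondence ({\sc scc}) associates with a preference profile $p$ the set $M(p)$ of the alternatives with the highest score. If all the individuals turn their rankings upside down, we get the reversal $p^r$ of $p$. One would expect $M(p)$ and $M(p^r)$ to have little in common. Yet the profile whose columns, read from best to worst, are
\[
\left[
\begin{array}{ccccccc}
1&1&1&1&3&3&3\\
2&2&4&4&4&4&4\\
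3&3&2&2&2&2&2\\
4&4&3&3&1&1&1
\end{array}
\right]
\]
has $M(p)=\{1\}$ and $M(p^r)=\{1,2\}$.

Building on Saari and Barney (2003), Bubboloni and Gori (2016) distinguish three types of such a reversal bias. Their main theorem lists the pairs $(h,n)$ for which the two outcomes can be the same singleton (type 1), can meet while one is a singleton (type 2), and can meet while one differs from $N$ (type 3). To our knowledge, that is the most complete result on the subject. It does not say which outcomes actually occur, how large their overlap can be, or when a set of several winners can survive the reversal.

We solve the general problem. Call a pair $(A,B)$ of nonempty subsets of $N$ {\it attainable} if $M(p)=A$ and $M(p^r)=B$ for some profile $p$ of $h$ individuals. The notion is symmetric in $A$ and $B$. Throughout the paper, $k=\lfloor h/2\rfloor$.

\begin{thmA}
Let $A$ and $B$ be nonempty subsets of $N$ with $|A|\le|B|$.
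\begin{itemize}
\item[(i)] If $A\not\subseteq B$, then $(A,B)$ is attainable, with exactly two exceptions: $h=3$ and $2\in\{|A|,|B|\}$; $h$ is odd and $(n,|A|,|B|)=(3,1,2)$.
\item[(ii)] $(N,N)$ is attainable if and only if $h$ is even or $n\ge3$.
\item[(iii)] If $A\subseteq B$ and $A\ne N$, then $(A,B)$ is attainable if and only if
\[
(n-|B|)(k-1)\ge h\qquad\mbox{or}\qquad (n-|A|)\lambda-(n-|B|)\ge h,
\]
where $\lambda=k$ if $h$ is odd and $|A|=1$, and $\lambda=k-1$ otherwise.
\end{itemize}
\end{thmA}

Theorem A settles every notion of reversal bias that is defined by a condition on the pair $(M(p),M(p^r))$. For instance, the bias of type 1 occurs exactly when $(n-1)(k-1)\ge h$. That one inequality accounts for the pairs $(4,4)$, $(5,4)$, $(7,4)$ and $(5,5)$, which Bubboloni and Gori treat one at a time. The theorem also separates phenomena that the three types do not. With four alternatives, the pair $(\{1\},\{1\})$ occurs exactly for $h=6$ and $h\ge8$, while the seemingly milder pair $(\{1\},\{1,2\})$ occurs exactly for $h=7$ and $h\ge9$.

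Our main result, Theorem \ref{main}, is stronger than Theorem A, since it prescribes the two winning scores as well. That refinement gives access to the Condorcet loser. Bubboloni and Gori observe that immunity to the biases of type 2 and 1 prevents Minimax from selecting a Condorcet loser and from selecting it alone, respectively, and they ask for the exact conditions. It turns out that their first sufficient condition is necessary and their second is not.

\begin{thmB}
The Minimax {\sc scc} never selects a Condorcet loser if and only if $h=2$ or $n\le3$ or $(h,n)=(4,4)$. It never selects a Condorcet loser as the only winner if and only if $h\le4$ or $n\le3$ or
\[
(h,n)\in\{(5,4),(6,4),(7,4),(8,4),(10,4),(5,5),(6,5),(6,6)\}.
\]
\end{thmB}

Saari and Barney (2003) are concerned with the whole social ranking and with its first positions. We therefore also consider the {\it Minimax ranking}, which orders the alternatives by their scores. A nonempty proper subset of $N$ is {\it leading} for a profile if each of its elements has a higher score than each of the other alternatives.

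\begin{thmC}
Let $m\ge1$ and $\varnothing\ne A_1\subsetneq\dots\subsetneq A_m\subsetneq N$. There is a profile $p$ of $h$ individuals such that all those sets are leading for both $p$ and $p^r$ if and only if
\[
(n-|A_m|)(k-m)\ge h.
\]
In that case, $p$ can be chosen so that $p$ and $p^r$ have the same Minimax ranking, with classes $A_1,A_2\setminus A_1,\dots,N\setminus A_m$ from best to worst.
\end{thmC}

A ranking without ties is thus never preserved by the reversal. However, it says very little about the ranking that replaces it.

\begin{thmD}
Say that a pair $(R,R')$ of linear orders on $N$ occurs for $h$ if $R$ and $R'$ are the Minimax rankings of $p$ and $p^r$ for some profile $p$ of $h$ individuals.
\begin{itemize}
\item[(i)] If some set $Q\subsetneq N$ with $1\le|Q|\le3$ fills the last positions of both $R$ and $R'$ and is ordered by them in opposite ways, then $(R,R')$ occurs for no $h$. Otherwise, it occurs for all sufficiently large $h$.
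\item[(ii)] If $h\le2n-4$, then no pair occurs. If $h\ge2n-2$, then the proportion of the pairs that occur is at least $1-3/\sqrt n$.
\end{itemize}
\end{thmD}

Some related work should be mentioned. Brandt et al.\ (2022) find minimal instances of many voting paradoxes by computational optimization. The reversal bias of multiwinner rules is considered by Bubboloni and Gori (2021), and multiwinner versions of Minimax by Bubboloni et al.\ (2020). Our necessary conditions rest on the classical bound for majorities along a cycle, which underlies the threshold of Greenberg (1979) and the arguments of Bubboloni and Gori (2016). We apply it to cycles of worst defeats, whose arcs have different weights. Our constructions use pairs of almost opposite rankings, in the spirit of McGarvey (1953). The point is to let each pair serve many arcs at once, so that the bound is met with exactly $h$ individuals.

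Finally, one may wish to prescribe the scores of all the alternatives at $p$ and $p^r$. Proposition \ref{hard} shows that, unless P $=$ NP, that problem has no criterion which can be checked in time polynomial in $n$ and $\log h$.

\section{Preliminary definitions}

Let $H=\{1,\dots,h\}$. A {\it preference profile} is a list $p=(p_i)_{i\in H}$ of linear orders on $N$, and $\mathcal P$ is the set of such lists. Linear orders are written from best to worst. A set appearing in such a writing stands for its elements in a fixed order, and the superscript $r$ denotes reversal.

For distinct $x,y\in N$, let $w_p(x,y)$ be the number of individuals who prefer $x$ to $y$. We regard it as the weight of the arc $(x,y)$. Put
\[
\alpha_p(x)=\min_{y\ne x}w_p(x,y),\qquad \beta_p(x)=\min_{y\ne x}w_p(y,x).
\]
Then $\alpha_p$ and $\beta_p=\alpha_{p^r}$ are the Minimax scores at $p$ and $p^r$, so that $M(p)=\operatorname{argmax}\alpha_p$ and $M(p^r)=\operatorname{argmax}\beta_p$. The same notation is used for lists of any length on any set of at least two alternatives. An alternative $x$ is a {\it Condorcet loser} of $p$ if $\beta_p(x)>h/2$.

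Maps $f,g:N\to N$ without fixed points are {\it witnesses} for $p$ if, for every $x\in N$,
\[
w_p(x,f(x))=\alpha_p(x),\qquad w_p(g(x),x)=\beta_p(x).
\]
Every profile has witnesses. A {\it cycle} of a map is a nonempty set that the map permutes cyclically.

\section{The Minimax {\sc scc}}

All our necessary conditions come from the following lemma.

\begin{lemma}\label{basic}
Let $p\in\mathcal P$ have witnesses $f,g$, and write $\alpha=\alpha_p$ and $\beta=\beta_p$.
\begin{itemize}
\item[(i)] For distinct $x,y\in N$, each of $\alpha(x)+\alpha(y)$, $\beta(x)+\beta(y)$ and $\alpha(x)+\beta(x)$ is at most $h$.
\item[(ii)] For every $x\in N$, $\beta(f(x))\le\alpha(x)$ and $\alpha(g(x))\le\beta(x)$.
\item[(iii)] If $x_1,\dots,x_l$ are distinct, $l\ge2$ and $x_{l+1}=x_1$, then $\sum_{j=1}^l w_p(x_j,x_{j+1})\ge h$.
\item[(iv)] Every nonempty $X\subseteq N$ with $f(X)\subseteq X$ contains a cycle of $f$, and every cycle $C$ of $f$ satisfies $\sum_{x\in C}\alpha(x)\ge h$. The same holds for $g$ and $\beta$.
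\end{itemize}
\end{lemma}

\begin{proof}
Each sum in (i) is at most $w_p(x,y)+w_p(y,x)=h$. Statement (ii) holds because $w_p(x,y)\ge\max\{\alpha(x),\beta(y)\}$. For (iii), each individual contributes to the term $w_p(x_j,x_{j+1})$ in which $x_j$ is her favourite among $x_1,\dots,x_l$. For (iv), iterate $f$ or $g$ to find a cycle, and apply (iii) to its arcs $(x,f(x))$ or $(g(x),x)$.
\end{proof}

In the opposite direction, our principal tool is the next proposition, proved in Section \ref{cycle-sec}.

\begin{proposition}\label{cycle}
Let $\alpha,\beta:N\to\{0,\dots,k\}$. Let $x_1,\dots,x_l$ be distinct alternatives, with $l\ge2$ and $x_{l+1}=x_1$, and put $c_j=\alpha(x_j)$. Assume that $\beta(x_{j+1})=c_j$ for all $j$, that $\sum_{j=1}^l c_j\ge h$, and that $\alpha(y),\beta(y)\ge\min_j c_j$ for all $y\in N$. Then there exists $p\in\mathcal P$ with $\alpha_p=\alpha$ and $\beta_p=\beta$.
\end{proposition}

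Call $(A,a,B,b)$ {\it feasible} if there exists $p\in\mathcal P$ such that
\[
M(p)=A,\qquad\max\alpha_p=a,\qquad M(p^r)=B,\qquad\max\beta_p=b.
\]
By Lemma \ref{basic}(iv), that requires $a,b\ge1$. Since $(A,a,B,b)$ is feasible exactly when $(B,b,A,a)$ is, the following theorem covers all cases. Its proof occupies Section \ref{proofs}.

\begin{theorem}\label{main}
Let $A,B\subseteq N$ be nonempty and let $a,b\in\{1,\dots,h\}$. Assume that either $a>b$, or $a=b$ and $|A|\ge|B|$. Define
\[
W=(n-|A|)(b-1)+
\begin{cases}
|B\setminus A|&\mbox{if }a>b,\mbox{ or if }B\subseteq A\mbox{ and }B\ne N,\\
b\,|B|&\mbox{otherwise.}
\end{cases}
\]
Then $(A,a,B,b)$ is feasible if and only if $W\ge h$ and
\begin{equation}\label{pair}
2a\le h\ \mbox{ if }|A|\ge2,\qquad 2b\le h\ \mbox{ if }|B|\ge2,\qquad a+b\le h\ \mbox{ if }A\cap B\ne\varnothing.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem A]
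Here $|A|\le|B|$. We apply Theorem \ref{main} to $(A,a,B,b)$ when $a>b$, and to $(B,b,A,a)$ when $a\le b$.

$(i)$ We first rule out the exceptions. If $h=3$ and a profile has exactly two winners, then its scores add up to at most $2$ by Lemma \ref{basic}(i), against Lemma \ref{basic}(iv). If $h$ is odd and $(n,|A|,|B|)=(3,1,2)$, then \eqref{pair} gives $b\le k$. We have $W=2b$ when $a>b$, and $W\le2a-1$ when $a\le b$. In both cases $W<h$.

Now assume that we are not in an exceptional case. Each of the following choices satisfies \eqref{pair}. If $|B|=1$, take $a=b=h$, so that $W\ge h$. If $|A|=1<|B|$, take $a=h$ and $b=k$. Then $W=(n-1)(k-1)+|B|\ge2k$, with equality only if $|B|=2$ and either $n=3$ or $k=1$. If $|A|\ge2$, take $a=b=k$. Then $W=(n-|B|)(k-1)+k|A|\ge2k$ and, as $B\ne N$, equality requires $|A|=2$ and $k=1$. For odd $h$ the cases of equality are exceptional, so $W\ge h$.

$(ii)$ If $a\ne b$, then $W=0$. If $a=b$, the conditions are $b\le k$ and $nb\ge h$. They can be met exactly when $h$ is even or $n\ge3$.

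$(iii)$ If $a\le b$, then $W=(n-|B|)(a-1)$. Condition \eqref{pair} forces $a\le k$ and allows $a=b=k$. That gives the first inequality. If $a>b$, then $W=(n-|A|)b-(n-|B|)$. Condition \eqref{pair} forces $2b+1\le h$, and also $2b+2\le h$ when $|A|\ge2$; that is, $b\le\lambda$. Conversely, the second inequality implies $\lambda\ge1$, and $(a,b)=(\lambda+1,\lambda)$ satisfies \eqref{pair}.
\end{proof}

Put $\kappa=\lfloor(h-1)/2\rfloor$, which is the value of $\lambda$ for $|A|=1$. The main theorem of Bubboloni and Gori (2016) is now easily recovered. By Theorem A(iii), the bias of type 1 occurs exactly when $(n-1)(k-1)\ge h$, and that of type 2 exactly when $(n-1)\kappa\ge h$. The bias of type 3 occurs for $n\ge3$ and $h\ne3$, with two distinct overlapping sets of size two, and for $n\ge4$ and $h=3$, through type 2. Parts (i) and (iii) exclude it for $n=2$ and for $(h,n)=(3,3)$.

\begin{corollary}\label{loser}
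Let $x\in B\subseteq N$. There is a profile in $\mathcal P$ with Minimax outcome $B$ and Condorcet loser $x$ if and only if $(n-1)(\kappa-1)+|B|-1\ge h$.
\end{corollary}

\begin{proof}
The alternative $x$ is a Condorcet loser of $p^r$ exactly when $\alpha_p(x)>h/2$, and then $M(p)=\{x\}$. So we ask whether $(\{x\},a,B,b)$ is feasible for some $b$ and some $a>h/2$. If it is, then $b\le h-a\le\kappa<a$ and $W=(n-1)(b-1)+|B|-1\ge h$. Conversely, the stated inequality implies $\kappa\ge1$, and Theorem \ref{main} applies with $a=h-\kappa$ and $b=\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem B]
By Corollary \ref{loser}, a Condorcet loser can be selected exactly when $(n-1)\kappa\ge h$. That never holds for $h=2$. It means $n\ge5$ for $h=4$, and $n\ge4$ for all the other values of $h$.

A Condorcet loser can be the only winner exactly when $(n-1)(\kappa-1)\ge h$. That never holds for $h\le4$. For $h=5,6,7,8,9,10$ the least admissible $n$ is $6,7,5,5,4,5$, respectively, and for $h\ge11$ it is $4$.
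\end{proof}

\section{The Minimax rankings and scores}

We now look at the alternatives below the winners. Whenever a profile $p$ is given, $f$ and $g$ denote witnesses for it.

\begin{proof}[Proof of Theorem C]
Let $Z=N\setminus A_m$, and assume that the given sets are leading for $p$ and $p^r$. By symmetry, suppose that $c=\max_Z\alpha_p\le\max_Z\beta_p$. Scores are integers, so any $x\in A_1$ has $\alpha_p(x),\beta_p(x)\ge c+m$. Hence $c\le k-m$ by Lemma \ref{basic}(i). For $z\in Z$ we have $\beta_p(f(z))\le c\le\max_Z\beta_p$, so $f(z)\in Z$. Lemma \ref{basic}(iv) gives $h\le|Z|c\le|Z|(k-m)$.

Conversely, assume that inequality. Then $k-m\ge1$ and $|Z|\ge3$. Let $\alpha=\beta$ take the values $k,k-1,\dots,k-m$ on $A_1,A_2\setminus A_1,\dots,Z$, and apply Proposition \ref{cycle} to any enumeration of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem D]
Let $s$ and $t$ be the last alternatives of $R$ and $R'$, respectively.

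$(i)$ Suppose that $p$ realizes $(R,R')$ and that a set $Q$ as described exists. By symmetry, let $\max_Q\alpha_p\le\max_Q\beta_p$. As in the previous proof, $f(Q)\subseteq Q$, so $Q$ contains a cycle of $f$. That cycle is not a pair $\{x,x'\}$, since $\alpha_p(x)+\alpha_p(x')<\alpha_p(x)+\alpha_p(y)\le h$ for $y\notin Q$. Thus it is $Q=\{s,z,t\}$, ordered as $t,z,s$ by $R$ and as $s,z,t$ by $R'$. Both $\alpha_p(s)$ and $\beta_p(t)$ equal the least value of $w_p$. Hence Lemma \ref{basic}(ii) gives $f(s)=t$, and therefore $f(z)=s$. We obtain the contradiction
\[
\max\nolimits_Q\beta_p=\beta_p(s)\le\alpha_p(z)<\max\nolimits_Q\alpha_p .
\]

Suppose now that no such set exists, so that $s\ne t$. It suffices to find an antisymmetric integer function $\gamma$ on the arcs such that $x\mapsto\min_y\gamma(x,y)$ induces $R$ and $x\mapsto\min_y\gamma(y,x)$ induces $R'$. Indeed, following McGarvey (1953), the two orders $x,y,L$ and $L^r,x,y$, where $L=N\setminus\{x,y\}$, agree only on $\{x,y\}$. Such pairs and pairs of opposite orders give, for every large $k$, a profile of $2k$ individuals with weights $k+2\gamma$. Its scores differ by at least $2$, and so do those of its reversal. One more individual therefore changes neither ranking.

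To define $\gamma$, we choose negative integer functions $\alpha,\beta$ inducing $R,R'$, with $\alpha(s)=\beta(t)$, and maps $\varphi,\psi:N\to N$. Unless otherwise stated, $\varphi(x)=t$ for $x\ne t$ and $\psi(x)=s$ for $x\ne s$. We put $\gamma(x,\varphi(x))=\alpha(x)$ and $\gamma(\psi(x),x)=\beta(x)$, extend by antisymmetry, and put $\gamma=0$ elsewhere. Then $\gamma$ is well defined and has minima $\alpha$ and $\beta$, provided that no two of the prescribed arcs are opposite and that $\beta(\varphi(x))\le\alpha(x)$ and $\alpha(\psi(x))\le\beta(x)$ for all $x$. The choices in the first two cases below satisfy those requirements. Let $Q$ consist of $t$ and the alternatives below it in $R$, and let $Q'$ consist of $s$ and the alternatives below it in $R'$. Both sets contain $s$ and $t$.

If $Q\ne Q'$, pick $y$ in exactly one of them. Then $t$ is above $y$ in $R$ if and only if $y$ is above $s$ in $R'$, so we can arrange $\alpha(t)=\beta(y)$ and $\alpha(y)=\beta(s)$. Set $\varphi(t)=y$, $\varphi(y)=s$, $\psi(y)=t$ and $\psi(s)=y$.

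If $Q=Q'\ne N$, then $s$ and $t$ are the two ends of $Q$ in both orders, so our assumption gives $|Q|\ge4$. Pick distinct $z,z'\in Q\setminus\{s,t\}$ and $y\notin Q$. Arrange $\beta(x)<\alpha(x')<\beta(s)$ for all $x\in Q\setminus\{s\}$ and $x'\in N\setminus\{s\}$, and note that $\beta(s)<\beta(y)$. Set $\varphi(t)=z$, $\varphi(z)=z'$, $\psi(s)=y$ and $\psi(y)=z$.

If $Q=Q'=N$, leave $\varphi(t)$ and $\psi(s)$ undefined. The minima are then $\alpha$ and $\beta$, except that $\alpha(t)$ and $\beta(s)$ are replaced by positive numbers. They still induce $R$ and $R'$, because $t$ is first in $R$ and $s$ is first in $R'$.

$(ii)$ The two largest of $n$ distinct scores add up to at least $2n-3$, so Lemma \ref{basic}(i) gives the first claim. Let $h\ge2n-2$, and let $\alpha$ and $\beta$ take the values $k,k-1,\dots,k-n+1\ge0$ along $R$ and $R'$. Define a permutation $\pi$ of $N$ by $\beta(\pi(x))=\alpha(x)$, and let $l$ be the length of its cycle through $s$. If $l\ge2\sqrt n+1$, the sum of $\alpha$ on that cycle is at least
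\[
l(k-n+1)+\frac{l(l-1)}2\ge2(k-n+1)+2n>h,
\]
and Proposition \ref{cycle} applies. For a uniformly chosen pair $(R,R')$, the permutation $\pi$ is uniform and independent of $R$, so $l$ is uniform on $\{1,\dots,n\}$. The probability that $l<2\sqrt n+1$ is thus at most $3/\sqrt n$.
\end{proof}

Boehmer et al.\ (2022) prove that recognizing Borda score vectors and weighted majority relations is NP-complete. The next result is in the same vein.

\begin{proposition}\label{hard}
Given $N$, $h$ and $\alpha,\beta:N\to\{0,\dots,h\}$, with numbers written in binary, it is NP-hard to decide whether some $p\in\mathcal P$ has $\alpha_p=\alpha$ and $\beta_p=\beta$.
\end{proposition}

\begin{proof}
It is NP-hard to decide whether positive integers $a_1,\dots,a_m$ can be split into two parts of equal sum (Karp, 1972). Replacing each $a_j$ with the two numbers $La_j+j$ and $j$, where $L=m(m+1)+2$, does not change the answer. So we may start from a set $C$ of distinct positive integers with even sum $2\sigma$. Put $c_0=1+\max C$, $k=\sigma+c_0$, $h=2k$ and $N=C\cup\{c_0,s,t\}$, and define
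\[
\alpha(s)=\beta(t)=0,\qquad\alpha(t)=\beta(s)=k,\qquad\alpha(c)=\beta(c)=c\quad\mbox{for }c\in C\cup\{c_0\}.
\]

Assume that $p$ has those scores. By Lemma \ref{basic}(ii), $f(s)=t$, and $f$ sends each number to $t$ or to a smaller number. By Lemma \ref{basic}(iv), $\{s,t\}$ is not a cycle of $f$. Hence $f$ has a cycle made of $t$ and a set $F$ of numbers, visited in decreasing order, and $\sum F\ge k$. In the same way, $g$ has a cycle made of $s$ and a set $G$ of numbers, visited in decreasing order, and $\sum G\ge k$.

Suppose that $c>c'$ are consecutive elements of $F\cap G$. Go from $c$ to $c'$ along arcs $(x,f(x))$ and return along arcs $(g(x),x)$. The total weight is $2c$ plus a sum of distinct elements of $C\setminus\{c'\}$. That is less than $2c_0+2\sigma=h$, against Lemma \ref{basic}(iii). Thus $|F\cap G|\le1$, and
\[
2k\le\textstyle\sum F+\sum G\le(2\sigma+c_0)+c_0=2k.
\]
It follows that $F\cap G=\{c_0\}$ and that $F\setminus\{c_0\}$ has sum $\sigma$.

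Conversely, let $C$ be split into $e_1>\dots>e_u$ and $d_1>\dots>d_v$, each of sum $\sigma$, and put $e_0=d_0=c_0$. Form a first list of $k$ orders by taking, for $0\le j\le u$, $e_j$ copies of
\[
e_j,\dots,e_1,\ c_0,\ d_1,\dots,d_v,\ e_u,\dots,e_{j+1},\ s.
\]
In the $i$-th order of the list, insert $t$ just after $d_\eta$, where $\eta=|\{j\ge1:d_j\ge i\}|$. Form a second list by exchanging the roles of the $e_j$ and the $d_j$, and then reversing every order and swapping $s$ and $t$. Apart from $s$, it consists, for $0\le j\le v$, of $d_j$ copies of
\[
t,\ d_{j+1},\dots,d_v,\ e_u,\dots,e_1,\ c_0,\ d_1,\dots,d_j .
\]
Let $p$ join the two lists. With $s$ and $t$ swapped, $p^r$ is a profile of the same kind, so it is enough to check that $\alpha_p=\alpha$.

The alternative $s$ is always below $t$. The alternative $t$ is first in $k$ orders and below $c_0$ in the others. Each $e_j$ is first in $e_j$ orders, and only in those is it above $e_{j+1}$, where $e_{u+1}=t$. Finally, let $j\ge1$. Then $w_p(d_j,t)=d_j$. Throughout the first list, $d_j$ is above $s$ and above each $d_\eta$ with $\eta>j$. In the second list, it is above each $d_\eta$ with $\eta<j$ at least $d_\eta>d_j$ times, and above each $e_\eta$ at least $c_0>d_j$ times.
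\end{proof}

\section{Proof of Theorem \ref{main}}\label{proofs}

The profiles needed for Theorem \ref{main} come from Proposition \ref{cycle} and from the following extension result. It refines the device, used by Bubboloni and Gori (2016), of adding to a cyclic profile an alternative that everybody ranks first or last.

\begin{proposition}\label{extend}
Let $N$ be the disjoint union of $X$ and $Y$, with $|X|\ge2$ and $Y\ne\varnothing$. Let $q$ be a profile of $h$ individuals on $X$, let $a\in\{1,\dots,h\}$, and let $\delta:Y\to\{0,\dots,\min\{a,h-a\}\}$. Assume that $\beta_q\le a$, and that $2a\le h$ if $|Y|\ge2$. Then there exists $p\in\mathcal P$ such that
\[
\alpha_p=a\ \mbox{ and }\ \beta_p=\delta\ \mbox{ on }Y,\qquad\alpha_p\le\alpha_q\ \mbox{ and }\ \beta_p=\beta_q\ \mbox{ on }X.
\]
\end{proposition}

\subsection{Proof of Proposition \ref{cycle}}\label{cycle-sec}

Rotate the indices so that $c_l=\min_jc_j$, and let $Y=N\setminus\{x_1,\dots,x_l\}$. Define
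\[
f(x_j)=x_{j+1},\qquad g(x_{j+1})=x_j,\qquad f(y)=x_1,\qquad g(y)=x_l\qquad(y\in Y).
\]
Call a list of linear orders {\it adapted} if $f$ and $g$ are witnesses for it. When adapted lists are joined, the result is adapted and the scores add up, because each minimum is attained on the same arc in all the lists. We use adapted lists of length one and two.

For $1\le j<l$, the single order
\begin{equation}\label{single}
x_j,\dots,x_1,\ Y,\ x_l,\dots,x_{j+1}
\end{equation}
is adapted. Indeed, $f(x)$ is above $x$ unless $x=x_j$, and $g(x)$ is below $x$ unless $x=x_{j+1}$. Its two score functions are the indicators of $\{x_j\}$ and $\{x_{j+1}\}$.

Next, let $J\subseteq\{1,\dots,l\}$ with $|J|\ge2$, and let $S,T\subseteq Y$, with $S=T=Y$ if $l\in J$. We claim that there is an adapted list $q(J,S,T)$ of two orders whose score functions are the indicators of
\[
S^*=\{x_j:j\in J\}\cup S\qquad\mbox{and}\qquad T^*=\{x_{j+1}:j\in J\}\cup T.
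\]
Deleting the arcs $(x_j,x_{j+1})$ with $j\in J$ cuts the cycle into $|J|$ paths. Make each path a block, ordered against the direction of its arcs. Make each element of $S\cap T$ a further block. If $l\notin J$, one block has the form $E,E'$, where $E$ ends with $x_1$ and $E'$ begins with $x_l$. In that case, add the rest of $Y$ to this block, and let the two individuals order it as
\[
\begin{array}{l}
S\setminus T,\quad E,\quad Y\setminus(S\cup T),\quad E',\quad T\setminus S,\\[1mm]
E,\quad(S\setminus T)^r,\quad Y\setminus(S\cup T),\quad(T\setminus S)^r,\quad E'.
\end{array}
\]
The two individuals list the blocks in opposite orders, so every arc between different blocks has weight $1$.

Each element of $S^*$ is above any other element of its block for at least one individual, and each element of $T^*$ is below any other element of its block for at least one individual. Thus all the arcs starting in $S^*$ or ending in $T^*$ have weight at least $1$. Moreover, $(x_j,x_{j+1})$ has weight $1$ if $j\in J$ and $0$ otherwise. For $y\in Y$, the arc $(y,x_1)$ has weight $1$ if $y\in S$ and $0$ otherwise, and the arc $(x_l,y)$ has weight $1$ if $y\in T$ and $0$ otherwise. That proves the claim.

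We now assemble the profile. If $h$ is odd, choose $j<l$ with $c_j\ge1$, which is possible because $c_l\le k<h$. Give the order \eqref{single} to one individual and decrease $c_j$ by one. For either parity, we are left with $2k$ individuals and with numbers $c_j\in\{0,\dots,k\}$ whose sum is at least $2k$, and $c_l$ is unchanged.

Write a sequence in which each index $j$ appears $c_j$ times consecutively, and deal its terms cyclically to $k$ sets $J_1,\dots,J_k$. No set receives an index twice, and each set receives at least two indices. Renumber the sets so that $l\in J_i$ exactly when $i\le c_l$, and put
\[
S_i=\{y\in Y:\alpha(y)\ge i\},\qquad T_i=\{y\in Y:\beta(y)\ge i\}.
\]
By assumption, $S_i=T_i=Y$ for $i\le c_l$. We can therefore give the lists $q(J_i,S_i,T_i)$, for $1\le i\le k$, to the $2k$ individuals. Adding the scores of all the lists used, we get $\alpha$ and $\beta$.\qed

\subsection{Proof of Proposition \ref{extend}}

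Since $\beta_q\le a$, there are distinct $s,t\in X$ with $w_q(s,t)\le a$. Choose a set $P$ of $a$ individuals containing all those who prefer $s$ to $t$. For every $y\in Y$, choose a set $P_y\subseteq H\setminus P$ of size $\delta(y)$.

Every individual keeps her order on $X$. She puts $y\in Y$ above $X$ if she belongs to $P$, below $X$ if she belongs to $P_y$, and below $t$ but above $s$ otherwise. Subject to those rules, complete the orders of the individuals outside $P$ arbitrarily. If $|Y|\ge2$, then $|P|\le|H\setminus P|$. In that case, match the members of $P$ with distinct individuals outside $P$, and let each of them order $Y$ in the way opposite to her partner.

Let $p$ be the resulting profile and let $y\in Y$. We have $w_p(y,x)\ge a$ for all $x\in N\setminus\{y\}$, with equality for $x=t$. Hence $\alpha_p(y)=a$. We also have $w_p(x,y)\ge\delta(y)$ for all $x\in X$, with equality for $x=s$, and $w_p(x,y)\ge a\ge\delta(y)$ for all $x\in Y\setminus\{y\}$. Hence $\beta_p(y)=\delta(y)$. On $X$, the new alternatives cannot raise any score. They do not lower $\beta_q$, because every arc starting in $Y$ has weight at least $a$.\qed

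\subsection{Necessity of the conditions}

Let $p$ show that $(A,a,B,b)$ is feasible, and let $f,g$ be witnesses for $p$. Condition \eqref{pair} follows from Lemma \ref{basic}(i). By Lemma \ref{basic}(ii),
\begin{equation}\label{out}
\beta_p(x)<a\quad\mbox{implies}\quad g(x)\in N\setminus A.
\end{equation}
If $a>b$, then \eqref{out} gives $g(N)\subseteq N\setminus A$. If $a=b$, $B\subseteq A$ and $B\ne N$, it gives $\varnothing\ne g(N\setminus B)\subseteq N\setminus A\subseteq N\setminus B$. In both cases $N\setminus A$ is nonempty and is mapped into itself by $g$. Lemma \ref{basic}(iv) yields
\[
h\le\sum_{x\in N\setminus A}\beta_p(x)\le(n-|A|)(b-1)+|B\setminus A|=W.
\]
In the remaining case, let $C$ be a cycle of $g$. By \eqref{out}, $g$ maps $C\setminus B$ injectively into $N\setminus A$. Therefore
\[
h\le\sum_{x\in C}\beta_p(x)\le|C\setminus B|(b-1)+b|B|\le(n-|A|)(b-1)+b|B|=W.
\]

\subsection{Sufficiency of the conditions}

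Assume \eqref{pair} and $W\ge h$, and put $Z=N\setminus(A\cup B)$. We distinguish three cases.

{\it Case 1: $b>h/2$.} By \eqref{pair}, $A=\{x\}$ and $B=\{y\}$ with $x\ne y$. If $Z=\varnothing$, then $a=b$, since $a>b$ would give $W=b<h$. Let $b$ individuals have the order $x,Z,y$, let $a-b$ have the order $x,y,Z$, and let $h-a$ have the order $y,Z,x$. Then $\alpha_p(x)=a$ and $\beta_p(y)=b$. Both numbers exceed $h/2$, so $M(p)=\{x\}$ and $M(p^r)=\{y\}$ by Lemma \ref{basic}(i).

{\it Case 2: $b\le k$, and either $a>b$, or $B\subseteq A$ and $B\ne N$.} Let $X=N\setminus A$, and let $\beta$ equal $b$ on $X\cap B$ and $b-1$ on $X\setminus B$. The sum of $\beta$ on $X$ is $W\ge h$, so $|X|\ge2$. Enumerate $X$ cyclically and put $\alpha(x_j)=\beta(x_{j+1})$. Proposition \ref{cycle}, applied to the set of alternatives $X$, gives a profile $q$ with those scores. We have $\alpha_q<a$, because either $a>b$ or $X\cap B=\varnothing$.

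Now apply Proposition \ref{extend} with $Y=A$, taking $\delta=b$ on $A\cap B$ and $\delta=0$ on $A\setminus B$. Its assumptions follow from $b\le a$ and \eqref{pair}. In the resulting profile, $\alpha_p$ equals $a$ on $A$ and is smaller elsewhere, while $\beta_p$ equals $b$ on $B$ and is smaller elsewhere.

{\it Case 3: $a=b\le k$, and either $B=N$ or $B\not\subseteq A$.} Let $\alpha$ equal $b$ on $A$ and $b-1$ elsewhere, and let $\beta$ equal $b$ on $B$ and $b-1$ elsewhere. If $B=N$, then $A=N$ and $nb=W\ge h$, so Proposition \ref{cycle} applies to any enumeration of $N$.

Otherwise, write $B\setminus A=\{y_1,\dots,y_v\}$ with $v\ge1$. Since $|A|\ge|B|$, we can choose distinct $u_1,\dots,u_v\in A\setminus B$. Consider the cyclic sequence
\[
u_1,\ A\cap B,\ y_1,\ Z,\ u_2,\ y_2,\ \dots,\ u_v,\ y_v .
\]
The value of $\alpha$ at each term equals the value of $\beta$ at the next one, and the least of those values is $b-1$. The sequence contains all of $B$ and $v+|Z|=n-|A|$ other alternatives, so the sum of $\beta$ along it is $W\ge h$. Proposition \ref{cycle} gives $p\in\mathcal P$ with $\alpha_p=\alpha$ and $\beta_p=\beta$, which completes the proof of Theorem \ref{main}.\qed

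\vspace{7mm}
\noindent {\Large{\bf References}}
\vspace{2mm}

\noindent Boehmer, N., Faliszewski, P., Niedermeier, R., Szufa, S., W\c{a}s, T., 2022. Understanding distance measures among elections. arXiv:2205.00492.
\vspace{2mm}

\noindent Brandt, F., Matth\"aus, M., Saile, C., 2022. Minimal voting paradoxes. Journal of Theoretical Politics 34, 527-551.
\vspace{2mm}

\noindent Bubboloni, D., Diss, M., Gori, M., 2020. Extensions of the Simpson voting rule to the committee selection setting. Public Choice 183, 151-185.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2016. On the reversal bias of the Minimax social choice correspondence. Mathematical Social Sciences 81, 53-61. We refer to the version arXiv:1508.05948.
\vspace{2mm}

\noindent Bubboloni, D., Gori, M., 2021. Breaking ties in collective decision-making. Decisions in Economics and Finance 44, 411-457. arXiv:1706.10165.
\vspace{2mm}

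\noindent Greenberg, J., 1979. Consistent majority rules over compact sets of alternatives. Econometrica 47, 627-636.
\vspace{2mm}

\noindent Karp, R.M., 1972. Reducibility among combinatorial problems. In: {\it Complexity of Computer Computations}. Plenum Press, New York, 85-103.
\vspace{2mm}

\noindent McGarvey, D.C., 1953. A theorem on the construction of voting paradoxes. Econometrica 21, 608-610.
\vspace{2mm}

\noindent Saari, D.G., Barney, S., 2003. Consequences of reversing preferences. The Mathematical Intelligencer 25, 17-31.

\end{document}
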